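# Tight Regret–Violation Trade-offs for Submodular Cost Submodular Cover with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret and cumulative constraint violation (CCV) for Submodular Cost Submodular Cover under stochastic bandit feedback. For $n$ elements and horizon $T$, the resilience framework of Aggarwal, Jain, Pokhriyal and Quinn bounds both by $\tilde O(n^{4/3}T^{2/3})$, with instance-dependent constants, at the approximation factor $\rho(\ln(\Psi/\gamma)+2)$. We show that, up to logarithms, the sublinear guarantees attainable at this factor are exactly those with
$$\text{CCV}\ge n\sqrt T\qquad\text{and}\qquad \text{regret}\times\text{CCV}\ge n^2T .$$
The minimax rate is therefore $\tilde\Theta(n\sqrt T)$. When the constant $2$ in the factor is replaced by the classical constant $1$, the rate becomes $\tilde\Theta((nT)^{2/3})$ once $T$ exceeds a fixed polynomial in $n$. This loss is caused by noise in the cost alone. The lower bounds hold for all learners and for horizons up to $e^{\Omega(n)}$.

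## 1 Introduction

Tasks such as sensor placement and viral marketing ask for a cheap set whose utility reaches a target. When both cost and utility have diminishing returns, this is the Submodular Cost Submodular Cover (SCSC) problem. With exact oracles, the greedy algorithm meets the target at a cost within a factor $\rho(\ln(\Psi/\gamma)+1)$ of the optimum (Wolsey, 1982; Wan et al., 2010). Here $\rho$ is the curvature of the cost, and $\Psi/\gamma$ is the spread of the positive marginal utilities.

Aggarwal et al. (2026) introduced a bandit version of bi-criteria problems of this kind. They convert any $(\alpha,\beta,\delta,\mathtt N)$-resilient offline algorithm into a learner with regret and CCV $\tilde O(\delta^{2/3}\mathtt N^{1/3}T^{2/3})$. SCSC is the only one of their three applications with $\beta=1$, so the constraint has no slack that could pay for exploration. The objective does have slack, since the factor they use is $\rho(\ln(\Psi/\gamma)+2)$. As evidence for the exponent $2/3$, they cite a lower bound for a single-objective problem with a different benchmark. This leaves the following question:

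> *Which pairs of regret and CCV are attainable when the cover constraint is not relaxed, and does the slack in the approximation factor affect the answer?*

We study the factors $\rho(\ln(\Psi/\gamma)+1+\eta)$ for $\eta\in[0,1]$. Our contributions are listed below and summarized in Table 1.

1. **The full trade-off at the published factor.** For $\eta=1$, noise in the utility forces CCV $\tilde\Omega(n\sqrt T)$, and noise in the cost forces the product of regret and CCV to be $\tilde\Omega(n^2T)$. These are the only obstructions.

2. **Instances on which $T^{2/3}$ is necessary.** For $\eta=0$, we construct costs that force regret or CCV $\Omega((nT)^{2/3})$, even when the utility is a known, scaled matroid rank function.

3. **Matching learners.** Our upper bounds do not depend on the curvature, on cost ratios, or on the smallest marginal gain. The learners need not know these quantities.

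**Table 1.** Minimax value of $\max\{\text{regret},\text{CCV}\}$ for large even $n$ and $n^2\le T\le e^{c_0n}$. The previous upper bound was $\tilde O(n^{4/3}T^{2/3})$, at $\eta=1$.

| Slack | Cost | Utility | Minimax rate |
|---|---|---|---|
| $\eta=1$ | known or noisy | noisy | $\tilde\Theta(n\sqrt T)$ |
| $\eta\in[0,1]$ | noisy | known | $\tilde\Theta(\min\{(nT)^{2/3},\,n\sqrt{T/\eta}\})$ |
| $\eta=0$ | noisy | noisy | $\tilde\Theta((nT)^{2/3})$ for $T\ge n^{92}$ |
| $\eta=0$ | known | noisy | $\sqrt T$, up to $\mathrm{poly}(n,\ln T)$ |

## 2 Related Work

### 2.1 Offline Submodular Cover

Wolsey (1982) analyzed the greedy algorithm for linear costs, and Wan et al. (2010) treated submodular costs. Lemma 2 below is their charging argument with a lower-order term retained. Crawford et al. (2019) allowed an inexact utility oracle and obtained the factor with the constant $2$. Iyer and Bilmes (2013) gave algorithms and hardness results for exact oracles.

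Our learner buys elements in random batches, as in parallel set cover (Berger et al., 1994; Blelloch et al., 2011). The slowly increasing sampling probability comes from Dhulipala et al. (2024), who study unweighted set cover. We adapt it to weighted submodular cover with noisy marginals.

### 2.2 Combinatorial Bandits with Semi-bandit Feedback

Agarwal et al. (2024) obtain $\tilde O(\sqrt T)$ regret for stochastic submodular cover. Their learner knows the submodular function and observes the outcomes of individual items.

### 2.3 Combinatorial Bandits with Bandit Feedback

The reduction of Aggarwal et al. (2026) extends that of Nie et al. (2023). To our knowledge, it gives the only previous bound for bandit SCSC.

For single-objective maximization, Nikolaou and Terzi (2026) obtain $\sqrt T$ regret from exact values. Quinn and Aggarwal (2026) show that slack in the factor reduces regret. They use the fact that an observation in $[0,1]$ has second moment at most its mean, and our cost estimates rely on the same fact.

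Tajdini et al. (2024) prove a $T^{2/3}$ lower bound against a robust greedy benchmark. As in their work, small sets in our instances are informative but expensive to play. Their benchmark is more demanding than an approximation factor, so their bound does not transfer to $\alpha$-regret. We also use the standard device of hiding a set by flattening a function near a diagonal (Feige et al., 2011; Vondrák, 2013).

## 3 Problem Statement

Let $|\Omega|=n\ge2$ and $T\ge n^2$. The cost $f$ and the utility $g$ are monotone submodular functions $2^\Omega\to[0,1]$ that vanish at $\emptyset$. The threshold $\kappa\in(0,g(\Omega)]$ is known. A set $S$ is *feasible* if $g(S)\ge\kappa$, and $\mathrm{OPT}$ is a cheapest feasible set.

In round $t$ the learner plays any $A_t\subseteq\Omega$ and observes $(f_t,g_t)\in[0,1]^2$. This pair is a fresh draw from a distribution that depends only on $A_t$ and has mean $(f(A_t),g(A_t))$.

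Write $G=\min\{g,\kappa\}$, and let $r(S)=\kappa-G(S)$ be the *residual* of $S$. Marginals are written $G(j\mid S)=G(S\cup\{j\})-G(S)$, so that $G(j\mid S)=\min\{g(j\mid S),r(S)\}$. Put
$$c_j=f(\{j\}),\qquad \rho=\max_{X:f(X)>0}\frac{\sum_{j\in X}c_j}{f(X)},\qquad \Psi=\max_jG(\{j\}),$$
with $\rho=1$ if $f\equiv0$. Let $\gamma$ be the least positive value of $G(j\mid S)$ over all $j$ and $S$, and let $L=\ln(\Psi/\gamma)$.

**Definition 1 (Regret and CCV with slack $\eta$).** For $\eta\in[0,1]$, let $\alpha_\eta=\rho(1+\eta+L)$ and
$$\mathcal R_f=\mathbb E\sum_{t=1}^Tf(A_t)-\alpha_\eta Tf(\mathrm{OPT}),\qquad \mathcal V_g=\kappa T-\mathbb E\sum_{t=1}^Tg(A_t).$$

Crawford et al. (2019) and Aggarwal et al. (2026) take the minimum defining $\gamma$ along the sets built by their algorithm. Under bandit feedback those sets are random. We therefore use the instance-wide minimum, which bounds theirs from below on every run. Our upper bounds refer to this convention, and our lower bounds hold under either one.

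We describe the trade-off through a violation budget $W$, called *admissible* if
$$n^2\le W\le\max\{(nT)^{2/3},\eta T\}.$$
Define
$$\Delta_*=\max\Big\{\eta,\frac n{\sqrt W}\Big\},\qquad \Phi_\eta(W)=\frac{n^2T}{W\Delta_*}=T\min\Big\{\frac n{\sqrt W},\frac{n^2}{\eta W}\Big\}.$$
Admissibility gives $\Delta_*\le1$ and $W\le\Delta_*T$. A tilde hides only powers of $\ln T$.

## 4 Lower Bounds for Different Sources of Noise

In this section $c_0>0$ is a sufficiently small absolute constant, $n\ge1/c_0$ is even, $n^2\le T\le e^{c_0n}$, and $\eta\in[0,1]$. Learners may be randomized and computationally unbounded.

### 4.1 Lower Bound for a Noisy Utility

**Theorem 1.** *For every learner there is an instance with the known cost $f(X)=|X|/n$ on which*
$$\mathcal R_f\ge T/16\qquad\text{or}\qquad\mathcal V_g\ge c_0\,n\sqrt T/\ln T.$$

The proof is in Appendix A. It follows the product constructions used for linear bandits (Cohen et al., 2017), with groups large enough that buying all of them exceeds the factor $\alpha_\eta$.

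### 4.2 Lower Bound for a Noisy Cost

**Theorem 2.** *For every admissible $W$ there is a family of instances with common $g$, $\kappa$ and $\rho$, and with $L=0$, such that every learner has, on some instance of the family,*
$$\mathcal V_g>c_0W\qquad\text{or}\qquad\mathcal R_f\ge c_0\,\Phi_\eta(W).$$

The proof is in Appendix B. We describe the construction and its main difficulties here.

Split $\Omega$ into $k=n/2$ pairs. Let $g(X)$ be the fraction of pairs that $X$ meets, and let $\kappa=1$. A hidden set $O$ contains one element of each pair. For a set $X$, write
$$x=|X\cap O|/k,\qquad y=|X\setminus O|/k,\qquad s=x+y.$$
Let $\tau=1/48$, $a\in(0,1/14]$ and $\Delta\in(0,1/100]\cup\{1\}$. The cost is $f_O(X)=aF(x,y)$, where
$$F=s+\Delta\phi,\qquad \phi=\min\Big\{10y,\ \frac{23}4-P\Big\},\qquad P=\begin{cases}s^2-\big((y-x-\tau)_+\big)^2&\text{if }\Delta\le1/100,\\ 1&\text{if }\Delta=1.\end{cases}\tag{1}$$

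**Hiding the cheap cover.** On nearly feasible sets with $|y-x|\le\tau$, the cost depends only on $|X|$. To learn about $O$, the learner must play small sets, each of which incurs constant violation.

**Keeping the curvature below the gap.** Hiding $O$ creates curvature, and curvature enlarges the benchmark. For small $\Delta$, plain truncation ($P=1$) raises $\rho$ by more than the advantage of $O$, so it gives no lower bound. With the quadratic $P$, an uninformed cover costs $1+4.75\Delta$ times as much as $O$, while $\rho\le1+4.5\Delta$.

**Charging information to violation.** Leaving the flat region requires $\Omega(n)$ bits of information about $O$, and each small set supplies $O(a\Delta^2/n)$ bits. Until then, the regret per round is $\Omega(a\Delta)$. Optimizing over $a$ and $\Delta$ gives $\Phi_\eta(W)$.

**Remark 1.** On these instances, taking the apparently cheaper element of each pair is $(\rho,1,n,n)$-resilient. Indeed, with oracle error $\epsilon$, its cost is at most $\sum_{j\in\mathrm{OPT}}c_j+n\epsilon\le\rho f(\mathrm{OPT})+n\epsilon$. Now apply Theorem 2 with $\eta=0$, $T=\lfloor e^{c_0n}\rfloor$ and $W=(nT)^{2/3}$. It follows that the exponent $2/3$ in the general theorem of Aggarwal et al. cannot be lowered, even at the price of a factor $\mathrm{poly}(n,\delta,\mathtt N)$.

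## 5 Matching Online Guarantees

### 5.1 Algorithm Description

The learner replaces $f$ by linear weights $w$ and then solves a weighted cover problem. We write $w(X)=\sum_{j\in X}w_j$ and $\ell=10\ln T$.

**Algorithm 1** (inputs $\eta$ and $W$). Let $m=\lfloor W/n\rfloor$ and
$$\epsilon=\frac{\eta}{50(1+\ln T)}\ \text{ if }\eta>0,\qquad \epsilon=\frac1{60000\,n^3(1+\ln T)}\ \text{ if }\eta=0.$$
If $\kappa\le T^{-1/2}$, play $\emptyset$ throughout. Otherwise run three stages.

- **Cost estimation.** Play each singleton $\{j\}$ for $m$ rounds. If $\eta>0$, stop early once its observed costs sum to at least $\ell/\epsilon^2$. After $m_j$ plays with mean cost $\bar c_j$, set $w_j=\min\{1,(\sqrt{\bar c_j}+\sqrt{\ell/m_j})^2\}$.
- **Initial set.** If $\eta>0$, let $S_0=\emptyset$. If $\eta=0$, obtain $S_0$ from the test of Lemma 3 in Appendix D.
- **Covering.** Run Algorithm 2 for the remaining rounds.

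**Algorithm 2** (inputs $w\in[1/T,1]^\Omega$, $\epsilon\in(0,1/10]$ and $S_0$). Let
$$J=\lceil\ell/\epsilon\rceil,\qquad \xi=\frac{\epsilon}{2J^2},\qquad p_h=\min\Big\{1,\frac{(1+\epsilon)^h\xi}{nT}\Big\},$$
and let $H$ be the first index with $p_H=1$. Start from $S=S_0$ and $\Lambda=T$, and repeat the following *phase*.

1. Play $S$ until, after $t$ such plays with mean utility $\bar g$, we have $\kappa-\bar g\ge2\sqrt{\ell/t}$. Set $b=(\kappa-\bar g)/2$, $\zeta=\xi b/n$ and $m'=\lceil6\ell/(\epsilon\zeta)^2\rceil$.

2. Add to $S$ every $j$ with $\Lambda w_j\le2\zeta$, and let $U=\Omega\setminus S$. A *probe* is a random set $R$ that contains each $j\in U$ independently with probability $q_j=\zeta/(\Lambda w_j)<1/2$. This distribution is fixed for the rest of the phase.

3. For $h=0,\dots,H$:
   - *Filter.* Play $S$ for $m'$ rounds, with mean utility $\bar g$, and set $\hat r=(\kappa-\bar g)_+$. Then play $S\cup R$ for $m'$ rounds with fresh probes. For $j\in U$, let $\hat d_j$ be the average over these last rounds of
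   $$g_t\cdot\frac{\mathbf 1[j\in R]-q_j}{q_j(1-q_j)}.$$
   Delete $j$ from $U$ if $\min\{\hat r,\hat d_j\}<(1-3\epsilon)\Lambda w_j$.
   - *Buy.* Move each $j\in U$ into $S$ independently with probability $p_h$.

4. Add $J$ fresh probes to $S$, and replace $\Lambda$ by $(1-\epsilon)\Lambda$.

### 5.2 Regret and CCV Analysis

**Theorem 3.** *For every admissible $W$, Algorithm 1 satisfies*
$$\begin{aligned}\mathcal R_f&=\tilde O(\Phi_\eta(W)),&\mathcal V_g&=\tilde O(W+\eta^{-5}n\sqrt T)&&\text{if }\eta>0,\\ \mathcal R_f&=\tilde O(\Phi_0(W)+n^5\sqrt T),&\mathcal V_g&=\tilde O(W+n^{16}\sqrt T)&&\text{if }\eta=0.\end{aligned}$$
*If $g$ is known, a variant removes all the $\sqrt T$ terms. If $f$ is known, a variant replaces $\Phi_\eta(W)$ by $n$ and $W$ by $0$. The bounds on $\mathcal V_g$ also hold for the larger quantity $\mathbb E\sum_tr(A_t)$.*

*Proof sketch.* The full proof is in Appendices C and D. Each probe contributes to the estimates of all marginals. For fixed $\epsilon$, a phase with residual $r$ therefore lasts $\tilde O(n^2/r^2)$ rounds, each with violation at most $r$. Its total violation is
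$$r\cdot\min\{T,\tilde O(n^2/r^2)\}=\tilde O(n\sqrt T).$$
In expectation, almost all purchased weight comes from nearly greedy steps, so the greedy factor is preserved up to $1+O(\epsilon)$. The error in the weights accounts for $\Phi_\eta(W)$. ∎

In the following corollaries, $n$ and $T$ are in the range of Section 4.

**Corollary 1 (The published factor).** *Let $\eta=1$. If a learner guarantees $\mathcal R_f\le\bar R<T/16$ and $\mathcal V_g\le\bar V\le c_0T$ on all instances, then*
$$\bar V=\tilde\Omega(n\sqrt T)\qquad\text{and}\qquad\bar R\,\bar V=\tilde\Omega(n^2T).$$
*Conversely, for every $W\in[n\sqrt T,T]$, some learner has regret $\tilde O(n^2T/W)$ and CCV $\tilde O(W)$.*

*Proof.* We have $\Phi_1(W)=n^2T/W$. Theorem 1 gives the first bound. Theorem 2 with $W=\max\{n^2,\bar V/c_0\}=\tilde O(\bar V)$ gives the second. Theorem 3 gives the converse. ∎

**Corollary 2 (Smaller slack).** *If $g$ is known, the minimax value of $\max\{\mathcal R_f,\mathcal V_g\}$ is*
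$$\tilde\Theta\big(\min\{(nT)^{2/3},\,n\sqrt{T/\eta}\}\big).$$
*If both functions are unknown, $\eta=0$ and $T\ge n^{92}$, it is $\tilde\Theta((nT)^{2/3})$.*

*Proof.* The budget $W=\min\{(nT)^{2/3},n\sqrt{T/\eta}\}$ is admissible and satisfies $\Phi_\eta(W)=W$. Apply Theorems 2 and 3, noting that $n^{16}\sqrt T\le(nT)^{2/3}$ when $T\ge n^{92}$. ∎

**Remark 2.** The $T^{2/3}$ bound needs an exponential limit on $T$, because treating every set as a separate arm gives $\tilde O(\sqrt{2^nT})$. Its hard instances depend on the horizon and have $\rho-1=O((n^2/T)^{1/3})$.

## 6 Conclusions

At the factor used by Aggarwal et al. (2026), the $T^{2/3}$ guarantee for SCSC improves to $n\sqrt T$, and Corollary 1 describes the whole regret–violation region up to logarithms. At the classical greedy factor, noisy costs make the exponent $2/3$ necessary. We have not optimized the terms $\eta^{-5}$ and $n^{16}$. The exact rate for an unknown utility, small slack and short horizons remains open.

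## A Proof of Theorem 1

In both lower bounds, the unknown function has Bernoulli observations and the known function is observed exactly. We use the standard bound
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}.\tag{2}$$

Let
$$\gamma=\frac1{16\sqrt T},\qquad\bar\alpha=2+\ln(1+4\sqrt T),\qquad M=\lceil8\bar\alpha\rceil,\qquad k=\lfloor n/M\rfloor.$$
For small $c_0$ we have $M\le n/2$, and hence $kM\ge n/2$. Fix $k$ disjoint groups of size $M$. Choose $\theta_i$ uniformly and independently from group $i$, and let $O_\theta=\{\theta_1,\dots,\theta_k\}$. Define
$$g_\theta(X)=\tfrac14\mathbf 1[X\ne\emptyset]+\gamma|X\cap O_\theta|,\qquad\kappa=\tfrac14+k\gamma\le\tfrac12.$$
This function is monotone submodular with least positive marginal $\gamma$. Also $\mathrm{OPT}=O_\theta$ and $\Psi=\frac14+\gamma$, so $\alpha_\eta\le\bar\alpha$.

Suppose $\mathcal R_f<T/16$ for every $\theta$. Then
$$\frac1T\sum_t\mathbb E|A_t|\le\bar\alpha k+\frac n{16}\le\frac{kM}4.$$

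Fix $i$, and obtain $\theta'$ from $\theta$ by resampling coordinate $i$. On nonempty sets, $g_\theta$ and $g_{\theta'}$ lie in $[1/4,1/2]$ and differ by at most $\gamma$. By (2), the two transcript distributions have divergence at most $16T\gamma^2/3=1/48$. By Pinsker's inequality, their total variation distance is below $1/8$.

The vector $\theta'$ is uniform and independent of $\theta_i$. So $\Pr(\theta_i\in A_t)$ is at most $1/8$ plus the expected fraction of group $i$ contained in $A_t$. Summing over $i$,
$$\mathbb E|A_t\cap O_\theta|\le\frac{\mathbb E|A_t|}M+\frac k8,$$
where the expectations include $\theta$. The time average of the right side is at most $3k/8$. The average of $\mathcal V_g$ over $\theta$ is therefore at least $\frac58\gamma kT=\Omega(n\sqrt T/\ln T)$. ∎

## B Proof of Theorem 2

Call a set *small* if $s<1-\tau$, and *balanced* if $|y-x|\le\tau$.

**Lemma 1.** *The construction (1) has the following properties.*

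1. *The function $f_O$ is monotone submodular, with $f_O(O)=a$ and $as/2\le f_O\le1/2$. It vanishes at $\emptyset$, and the coordinate slopes of $\phi$ lie in $[-4,10]$.*
2. *If $X$ is balanced and not small, then $f_O(X)=aF(s/2,s/2)$.*
3. *Every $X$ satisfies $f_O(X)\ge a\big(1+4.75\Delta\,\mathbf 1[X\text{ balanced}]-11\,r(X)\big)$.*
4. *If $\Delta=1$ or $\eta\le\Delta/20$, then $\alpha_\eta\le1+4.6\Delta$.*

*Proof.* (1) For the quadratic $P$,
$$\partial_xP=2\max\{x+y,\,2y-\tau\},\qquad\partial_yP=2\min\{x+y,\,2x+\tau\}.$$
On $[0,1]^2$, both derivatives lie in $[0,4]$ and are nondecreasing in both variables. The same is trivially true for $P=1$. Hence $D=10y+P-23/4$ defines a monotone supermodular set function.

So does $D_+$, because $(u+d)_+-u_+$ is nondecreasing in $u$ and in $d\ge0$. Thus $\phi=10y-D_+$ is submodular. Its slopes lie in $[-4,10]$, and in $[0,10]$ when $\Delta=1$. In both cases the slopes of $F$ lie in $[1/2,11]$. Finally, $F(0,0)=0$, $F(1,0)=1$ and $F\le7$.

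(2) In this region $10y\ge5-10\tau$ and $23/4-P\le19/4+2\tau=5-10\tau$. So $\phi=23/4-P$, which here depends only on $s$.

(3) On the line $s=1$ we have $P\le1$, so $F\ge1$. At balanced points of this line, $F=1+4.75\Delta$. Move $(x,y)$ to the point $\big(\frac{1+x-y}2,\frac{1+y-x}2\big)$ on the line. This preserves $y-x$ and increases $F$ by at most $11(1-s)_+\le11\,r(X)$.

(4) All positive marginals of $g$ equal $1/k$, so $L=0$ and $\alpha_\eta=\rho(1+\eta)$. Since $\phi\le10y$,
$$\sum_{j\in X}c_j\le a(s+10\Delta y).$$
If $\Delta=1$, this gives $\rho\le10/4.75$, and so $\alpha_\eta<5.6$.

Now let $\Delta\le1/100$. The function $D-4.3s$ is convex in each variable separately, so its maximum on $[0,1]^2$ is attained at a corner. The corner values of $D$ are
$$D(0,0)=-5.75,\quad D(1,0)=-4.75,\quad D(0,1)\le4.25+2\tau<4.3,\quad D(1,1)=8.25.$$
Hence $D_+\le4.3s$, and
$$F=s+10\Delta y-\Delta D_+\ge(1-4.3\Delta)(s+10\Delta y).$$
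Therefore $\rho\le(1-4.3\Delta)^{-1}\le1+4.5\Delta$, and $\alpha_\eta\le(1+4.5\Delta)(1+\Delta/20)\le1+4.6\Delta$. ∎

*Proof of Theorem 2.*

**1. Parameters.** Let $\Delta=20\Delta_*$ if this is at most $1/100$, and let $\Delta=1$ otherwise. Then Lemma 1(4) applies, $\Delta_*\le\Delta\le2000\Delta_*$, and $W\le\Delta T$. Set
$$a=\frac{c_1n^2}{W\Delta^2}\le c_1,$$
where $c_1\le1/14$ is an absolute constant chosen in Step 3. Index $O$ by a uniform $\theta\in\{0,1\}^k$. Assume that $\mathcal V_g\le c_0W$ for every $\theta$.

**2. Information in an auxiliary environment.** Consider an environment that answers the first $\lfloor W\rfloor$ plays of small sets with mean $f_O(X)$. It answers all other plays with mean $aF(s/2,s/2)$, which does not depend on $\theta$. Let $\mathcal H$ be the transcript, $Q_\theta$ its distribution, and $\theta^i$ the vector $\theta$ with coordinate $i$ flipped. Independence of the coordinates and convexity of the divergence give
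$$I(\theta;\mathcal H)\le\sum_iI(\theta_i;\mathcal H\mid\theta_{-i})\le\frac12\,\mathbb E_\theta\sum_i\mathrm{KL}(Q_\theta\,\|\,Q_{\theta^i}).$$

Flipping $\theta_i$ changes $f_O(X)$ only if $X$ contains exactly one element of pair $i$. There are at most $sk$ such pairs, and each flip changes the mean by at most $14a\Delta/k$. By (2) and Lemma 1(1), a truthfully answered nonempty set contributes at most
$$sk\cdot\frac{(14a\Delta/k)^2}{as/4}=\frac{784a\Delta^2}k$$
to the sum over $i$. The chain rule expresses all $k$ divergences as expectations under the same distribution $Q_\theta$. Hence
$$I(\theta;\mathcal H)\le\frac{392Wa\Delta^2}k=1568c_1k.$$

**3. Unbalanced plays are unlikely.** Let $\mathcal B$ be the event that some played set is unbalanced. For a fixed set and uniform $\theta$, the quantity $k(y-x)$ is a sum of at most $k$ independent signs. If $\theta$ and $\mathcal H$ were independent, Hoeffding's inequality would bound the probability of $\mathcal B$ by
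$$2Te^{-\tau^2k/2}\le e^{-\tau^2k/4},$$
where we use that $c_0$ is small. The data processing inequality then gives, in the auxiliary environment,
$$Q(\mathcal B)\le\frac{I(\theta;\mathcal H)+\ln2}{\tau^2k/4}\le\frac1{200},$$
once $c_1$ and $c_0$ are small enough.

By Lemma 1(2), the true and auxiliary runs can be coupled to agree until the learner selects an unbalanced set or makes its $(\lfloor W\rfloor+1)$-th small play. Every play has nonnegative violation, and a small play has violation above $\tau$. By Markov's inequality, the true run has more than $W$ small plays with probability at most $c_0/\tau\le1/200$. Thus $\Pr(\mathcal B)\le1/100$ in the true environment.

**4. Regret.** We have $f_O(\mathrm{OPT})\le a$ and $\mathbb E\sum_tr(A_t)=\mathcal V_g\le c_0\Delta T$. Parts (3) and (4) of Lemma 1 give
$$\mathbb E_\theta\mathcal R_f\ge a\Delta T\,(0.99\cdot4.75-4.6-11c_0)\ge\frac{a\Delta T}{20}\ge\frac{c_1}{40000}\,\Phi_\eta(W).$$
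Taking $c_0\le c_1/40000$ completes the proof. ∎

## C Analysis of Algorithm 2

Throughout this appendix, $O$ is any feasible set. Submodularity gives
$$r(S)\le\sum_{j\in O}G(j\mid S)\qquad\text{for all }S.\tag{3}$$
Let $\Gamma(u)=1+n(1-e^{-u/n})\le1+u$. When $r(S_0)>0$, let $L_0=\ln\big(\max_jG(j\mid S_0)/\gamma\big)$.

**Lemma 2.** *Let $S_0\subset\dots\subset S_u$ be a chain that adds one element at a time, with $r(S_{u-1})>0$. Put $r_i=r(S_i)$ and $\lambda_i=\max_jG(j\mid S_i)/w_j$. Then*
$$\sum_{i<u}\frac{r_i-r_{i+1}}{\lambda_i}\le\Gamma(L_0)\,w(O).$$

*Proof.* The numbers $\pi_i=1/\lambda_i$ are nondecreasing. Set $\pi_{-1}=0$. Let $a_{ij}=G(j\mid S_i)$ for $i<u$, and let $a_{uj}=0$. Summation by parts and (3) give
$$\sum_{i<u}\pi_i(r_i-r_{i+1})\le\sum_{i<u}(\pi_i-\pi_{i-1})r_i\le\sum_{j\in O}\sum_{i<u}\pi_i(a_{ij}-a_{i+1,j}).$$
Since $\pi_ia_{ij}\le w_j$, the inner sum is at most
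$$w_j\sum_{i:\,a_{ij}>0}\Big(1-\frac{a_{i+1,j}}{a_{ij}}\Big).$$
If this sum is nonempty, its last term is $1$. There are at most $n$ other terms, and they have the form $1-e^{-v_i}$ with $v_i\ge0$ and $\sum_iv_i\le L_0$. By concavity they total at most $n(1-e^{-L_0/n})$. ∎

**Proposition 1.** *Let $\Gamma_0=\min\{\Gamma(L_0),1+\ln T\}$ if $r(S_0)>0$, and let $\Gamma_0=0$ otherwise. If Algorithm 2 runs for $T$ rounds, then*
$$\mathbb E\sum_tr(A_t)=\tilde O(\epsilon^{-5}n\sqrt T),$$
*and every round $t$ satisfies*
$$\mathbb E\min\{1,w(A_t)\}\le w(S_0)+(1+11\epsilon)\Gamma_0\,w(O)+1/T.$$

*Proof.*

**1. Clean event.** For $j\in U$, the estimate $\hat d_j$ has mean
$$d_j=\mathbb E_R\,g\big(j\mid S\cup(R\setminus\{j\})\big)\le g(j\mid S).$$
A *failure* is any of the following events.

- (a) A running mean in Step 1 has error above $\sqrt{\ell/t}$.
- (b) A filter has $|\hat r-r(S)|>\epsilon\zeta$, or $|\hat d_j-d_j|>\epsilon\Lambda w_j$ for some $j\in U$.
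- (c) After the probes of Step 4 are added, some $j$ has $G(j\mid S)>(1-\epsilon)\Lambda w_j$. Here $\Lambda$ is the value before the update.

We bound the probability of each individual failure by $2e^{-\ell}$. For (a) and for $\hat r$, this is Hoeffding's inequality.

The summands of $\hat d_j$ have variance at most $2/q_j$ and differ from their mean by at most $2/q_j$. At deviation $v=\epsilon\Lambda w_j=\epsilon\zeta/q_j$, the exponent in Bernstein's inequality is at least
$$\frac{m'q_jv^2}{4+4v/3}\ge\frac{m'}6\min\{q_jv^2,q_jv\}\ge\frac{m'(\epsilon\zeta)^2}6\ge\ell.$$

For (c), assume that no failure has yet occurred. Since $p_H=1$, every $j$ outside $S$ after Step 3 was deleted by some filter. At that time $\min\{r(S),d_j\}\le(1-2\epsilon)\Lambda w_j$. If the residual satisfied this bound, then (c) cannot occur for $j$. Otherwise, by Markov's inequality and submodularity, each probe independently brings the marginal of $j$ to at most $(1-\epsilon)\Lambda w_j$ with probability at least $\epsilon$. All $J$ probes fail to do so with probability at most $e^{-\ell}$.

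There are at most $4T^2$ individual events, so some failure occurs with probability at most $1/T$. From now on we stop the run at the first failure or after $T$ rounds. The omitted rounds contribute at most $1$ to the first claimed bound and at most $1/T$ to the second.

**2. Invariants.** In the stopped run, $G(j\mid S)\le\Lambda w_j$ for all $j$ throughout each phase. This holds initially because $Tw_j\ge1$, and afterwards because (c) has not occurred. When Step 1 ends, the absence of (a) and inequality (3) give
$$T^{-1/2}\le b\le r(S)\le3b,\qquad r(S)\le\Lambda w(O),\qquad\frac{n\zeta}\Lambda\le\xi w(O).\tag{4}$$
In particular $\Lambda\ge1/(n\sqrt T)\ge1/T$, so at most $J$ phases get past Step 1. If $r(S_0)=0$, none does, and both claims follow. Assume from now on that $r(S_0)>0$, so that $\Gamma_0\ge1$.

**3. Violation.** The first claim is trivial if $\epsilon<1/T$, so here we may assume $H=\tilde O(1/\epsilon)$. Consider a phase that starts with residual $r$. All its plays have residual at most $r$.

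If Step 1 uses $t\ge2$ plays, its condition was not met after $t-1$ plays. Thus $r\le3\sqrt{\ell/(t-1)}$ and $r^2t\le18\ell$, and the latter also holds for $t=1$. Step 3 uses at most $2(H+1)m'$ plays, and there $r\le3b$. The length $t'$ of the phase therefore satisfies
$$r^2t'=O\Big(\frac{H\ell n^2}{\epsilon^2\xi^2}\Big)=\tilde O(\epsilon^{-9}n^2).$$
There are at most $J+1$ phases, with total length at most $T$. By Cauchy–Schwarz, the total violation is
$$\tilde O\big(\epsilon^{-9/2}n\sqrt{(J+1)T}\big)=\tilde O(\epsilon^{-5}n\sqrt T).$$

**4. Wasteful purchases.** Fix a phase and an element $j$. Let $I_h$ indicate that purchase step $h$ takes place with $j\in U$. Let $B_h$ be the batch bought in that step, and let $S$ be the set just before it. Let $Z_h$ indicate that $I_h=1$ and
$$G\big(j\mid S\cup(B_h\setminus\{j\})\big)<(1-4\epsilon)\Lambda w_j.$$
A purchase of $j$ at step $h$ is *wasteful* if $Z_h=1$, and *useful* otherwise. The variable $Z_h$ does not depend on the coin of $j$ at step $h$. So the probability of a wasteful purchase is $\mathbb E\sum_hp_hZ_h$.

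If $Z_h=1$, then $j$ is bought, or the next filter deletes it, or the run stops. Hence at most one $Z_h$ equals $1$, and in that case $I_0=\dots=I_h=1$. Since $p_h\le p_0+\epsilon\sum_{h'<h}p_{h'}$,
$$\mathbb E\sum_hp_hZ_h\le p_0+\epsilon\,\mathbb E\sum_hp_hI_h=p_0+\epsilon\Pr(j\text{ is bought in Step 3 of this phase}).$$

Let $C$ be the weight bought in Step 3 over all phases, and let $C_{\rm use}$ be its useful part. Multiply the last display by $w_j$ and sum over elements and phases. Using $p_0w(\Omega)\le\xi/T\le\xi w(O)$, we obtain
$$(1-\epsilon)\,\mathbb EC\le\mathbb EC_{\rm use}+J\xi w(O).\tag{5}$$

**5. Useful purchases.** List all additions to $S$ one at a time. By submodularity, a useful element $j$ lowers the residual by at least $(1-4\epsilon)\Lambda w_j$. At that moment every density $G(j'\mid S)/w_{j'}$ is at most $\Lambda$. Lemma 2 gives
$$(1-4\epsilon)C_{\rm use}\le\Gamma(L_0)\,w(O).$$

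For a second bound, consider a phase that lowers the residual from $r$ to $r'$. By (4), its useful weight times $1-4\epsilon$ is at most
$$\frac{r-r'}\Lambda\le\Big(1-\frac{r'}r\Big)w(O).$$
Bound $1-r'/r$ by $1$ in the last phase that passes Step 1, and by $\ln(r/r')$ in the earlier phases. That last phase starts with $r\ge T^{-1/2}$, so these terms sum to at most $1+\ln T$. Together, the two bounds give
$$(1-4\epsilon)C_{\rm use}\le\Gamma_0\,w(O).\tag{6}$$

**6. Total weight.** By (4), Step 2 adds weight at most $2\xi w(O)$ per phase, and each probe has conditional expected weight at most $\xi w(O)$. The set $A_t$ is contained in the union of the final $S$ and at most one further probe. By (5) and (6), its expected weight in the stopped run exceeds $w(S_0)$ by at most
$$\Big(\frac{\Gamma_0}{(1-\epsilon)(1-4\epsilon)}+(J^2+4J+1)\xi\Big)w(O)\le\big((1+10\epsilon)\Gamma_0+\epsilon\big)w(O).$$
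Since $\Gamma_0\ge1$, the second claim follows. ∎

## D Proof of Theorem 3

When $\eta=0$, there is no slack to absorb the factor $1+11\epsilon$. The next lemma either certifies a gap between $\Gamma(L)$ and $1+L$, or finds a good initial set.

**Lemma 3.** *Let $\kappa>T^{-1/2}$. There is a test that uses $\tilde O(n^5\sqrt T)$ rounds and returns a set $S_0$ such that, with probability at least $1-1/T$, one of the following holds:*

1. *$S_0=\emptyset$ and $L\ge1/(40n)$;*
2. *$r(S_0)\le\Psi/10$, and $w(S_0)\le w(O)$ for every feasible $O$.*

*Proof.* Number the elements so that $w_1\le\dots\le w_n$, write $[i]=\{1,\dots,i\}$, and let $\nu=1/(20n)$. Play each singleton and each prefix $[i]$ for $\lceil3\ell(200n^2)^2/\kappa\rceil$ rounds, and truncate the empirical means at $\kappa$. By the multiplicative Chernoff bounds, with probability at least $1-1/T$ all these estimates of $G$ have error at most $\kappa/(200n^2)$. This is at most $\nu\Psi/10$, because $\Psi\ge\kappa/n$.

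We thus have an estimate $\hat\Psi$ of $\Psi$ with error at most $\nu\Psi/10$. We also have estimates $\hat e_i$ of $e_i=G(i\mid[i-1])$ with error at most $\nu\Psi/5$.

If $\nu\hat\Psi<\hat e_i<(1-\nu)\hat\Psi$ for some $i$, return $\emptyset$. In this case $0<e_i\le(1-\nu/2)\Psi$, so $L\ge\nu/2$ and the first outcome holds.

Otherwise return $S_0=\{i:\hat e_i\ge(1-\nu)\hat\Psi\}$. Then $e_i\ge(1-2\nu)\Psi$ for $i\in S_0$, and $e_i\le2\nu\Psi$ for $i\notin S_0$. By submodularity,
$$G(S_0)\ge\sum_{i\in S_0}e_i\ge\kappa-\Psi/10.$$
For $0\le i<n$, inequality (3) gives
$$\Psi\,|O\setminus[i]|\ge r([i])=\sum_{i'>i}e_{i'}\ge\Psi\Big(|S_0\setminus[i]|-\frac1{10}\Big).$$
By integrality, $|O\setminus[i]|\ge|S_0\setminus[i]|$. With $w_0=0$, every set $X$ satisfies $w(X)=\sum_{i=0}^{n-1}(w_{i+1}-w_i)\,|X\setminus[i]|$. Hence $w(S_0)\le w(O)$. ∎

*Proof of Theorem 3.* If $\kappa\le T^{-1/2}$, then $\mathcal R_f\le0$ and the violation is at most $\sqrt T$. Assume that $\kappa>T^{-1/2}$.

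**1. CCV.** Cost estimation uses at most $W$ rounds, and its weights always lie in $[1/T,1]$. Lemma 3 and Proposition 1 then give the stated bounds on $\mathbb E\sum_tr(A_t)$.

**2. Regret before covering.** The expected cost of the estimation stage equals the expected sum of its observed costs. This is at most $W$. When $\eta>0$, it is also at most $n(1+\ell/\epsilon^2)$. In either case it is
$$\tilde O\big(\min\{W,n^2/\eta^2\}\big)=\tilde O(n^2/\Delta_*^2)=\tilde O(\Phi_\eta(W)),$$
where the last step uses $W\le\Delta_*T$. When $\eta=0$, the test adds $\tilde O(n^5\sqrt T)$.

**3. Accuracy of the weights.** Let $z=\rho f(\mathrm{OPT})\ge\sum_{j\in\mathrm{OPT}}c_j$. If $z\ge1$, then $\mathcal R_f\le0$, so assume $z<1$.

We use the Chernoff–Hoeffding bound together with $\mathrm{kl}(p,p')\ge(\sqrt p-\sqrt{p'})^2$. With probability at least $1-1/T$, the running means satisfy
$$|\sqrt{\bar c_j}-\sqrt{c_j}|\le\sqrt{\ell/t}$$
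for every $j$ and every sample size $t\le m$. The failure of this event, or of the test, contributes $O(1)$ regret.

On this event $w_j\ge c_j$, so $f(X)\le\min\{1,w(X)\}$ for all $X$. If $m_j=m$, then $w_j\le(\sqrt{c_j}+2\sqrt{\ell/m})^2$. If sampling stopped early, then $\sqrt{\ell/m_j}\le\epsilon\sqrt{\bar c_j}$, and so
$$w_j\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2c_j\le(1+5\epsilon)c_j.$$
By Cauchy–Schwarz,
$$w(\mathrm{OPT})\le\big(1+5\epsilon\,\mathbf 1[\eta>0]\big)z+4\sqrt{nz\ell/m}+4n\ell/m.\tag{7}$$

**4. Covering with $\eta>0$.** Here $\Gamma_0\le\min\{1+L,1+\ln T\}$. The choice of $\epsilon$ gives
$$(1+11\epsilon)(1+5\epsilon)\Gamma_0\le(1+25\epsilon)\Gamma_0\le1+L+\eta/2.$$
The benchmark per round is $(1+L+\eta)z$. By Proposition 1 and (7), the expected regret of each covering round is at most
$$-\frac{\eta z}2+\tilde O\Big(\sqrt{\frac{nz}m}+\frac nm\Big)\le\tilde O\Big(\min\Big\{\sqrt{\frac nm},\frac n{\eta m}\Big\}\Big)=\tilde O\Big(\frac{\Phi_\eta(W)}T\Big).\tag{8}$$
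The first term of the minimum uses $z<1$ and $m\ge n$. The second follows by maximizing over $z$.

**5. Covering with $\eta=0$.** Now $11\epsilon\Gamma_0\le1/(4800n^3)$. We claim that
$$w(S_0)+(1+11\epsilon)\Gamma_0\,w(\mathrm{OPT})\le\min\{1+L,\,3+\ln T\}\,w(\mathrm{OPT}).\tag{9}$$
The bound $3+\ln T$ is immediate in both outcomes of Lemma 3, so it remains to prove the bound $1+L$.

In the first outcome, $S_0=\emptyset$ and $L/n\ge1/(40n^2)$. The function $u-1+e^{-u}$ is increasing for $u\ge0$ and is at least $u^2/3$ on $[0,1]$. Therefore
$$1+L-\Gamma(L)=n\Big(\frac Ln-1+e^{-L/n}\Big)\ge\frac1{4800n^3},$$
which proves (9).

In the second outcome, $w(S_0)\le w(\mathrm{OPT})$. If $r(S_0)=0$, then $\Gamma_0=0$ and (9) holds. Otherwise every marginal at $S_0$ is at most $r(S_0)\le\Psi/10$, so $L_0\le L-\ln10$. The total factor is then at most $2+L-\ln10+1/4800<1+L$.

By (7), (9) and Proposition 1, each covering round has expected regret $\tilde O(\sqrt{n/m})=\tilde O(\Phi_0(W)/T)$.

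**6. Known functions.** If $f$ is known, skip cost estimation and set $w_j=\max\{c_j,1/T\}$. Then $w(\mathrm{OPT})\le z+n/T$ replaces (7), and the covering rounds contribute $\tilde O(n)$ regret in total.

If $g$ is known, skip the test and Algorithm 2. Run the exact greedy algorithm for $G$ and $w$ until the residual is at most $1/T$, and play the resulting set $S$ in all remaining rounds. The violation is at most $W+1$.

In the notation of Lemma 2, $w(S)=\sum_i(r_i-r_{i+1})/\lambda_i\le(1+L)\,w(\mathrm{OPT})$. Inequality (3) gives $\lambda_i\ge r_i/w(\mathrm{OPT})$, so also
$$w(S)\le w(\mathrm{OPT})\sum_i\Big(1-\frac{r_{i+1}}{r_i}\Big)\le(1+\ln T)\,w(\mathrm{OPT}).$$
Combining these two bounds with (7) yields (8) for every $\eta\in[0,1]$. ∎
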